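# A short proof of finite termination for the generalized Broyden's method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Gerber and Luk's termination theorem for Broyden's method on rectangular linear systems. In exact arithmetic, and under their conditions on the starting matrix and the updates, the method reaches a least squares solution in at most $d_0+d_1\le 2\operatorname{rank}(A)$ steps, where $d_0$ and $d_1$ are the dimensions of two Krylov spaces. The count equals $d_0+d_1$ if and only if their nondegeneracy condition never fails, and each failure saves exactly one step. The proof rests on one identity between subspaces.

## 1. Introduction

Broyden's method [1] solves a system of equations by making rank-one corrections to an approximate inverse Jacobian. Gay [2] discovered that on a nonsingular linear system of order $n$ it needs at most $2n$ steps. Gerber and Luk [3] extended the method to

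$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,$$

with $A$ of any rank. They proved termination at a least squares solution and, under a nondegeneracy condition, found the exact number of steps. O'Leary [4] later explained termination by showing that the residuals lie in nested subspaces of decreasing dimension.

Gay's proof builds linearly independent vectors by induction, and O'Leary's builds a Jordan chain for the matrices that carry one residual to the next. Gerber and Luk start from a lemma of Powell [5], proved by induction along a Krylov sequence. They add three lemmas, two of which compare coefficients in a Krylov basis, and treat separately the steps at which the dimension falls and those at which it does not.

We keep the Krylov spaces of [3] and [5], but need no bases, chains or separate cases. Two observations replace them. First, an update does not change the image of any subspace containing the new residual, which makes Powell's lemma immediate. Second, two steps of the method cut the Krylov space with one hyperplane and apply one matrix to the result. The rank–nullity theorem then gives both dimension theorems of [3], a converse to the second, and the number of steps in every run.

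Both observations have relatives elsewhere. The first resembles the invariance of the controllable subspace under state feedback [7]. The second has the form of the induced dimension reduction recursion of Wesseling and Sonneveld [6], although here the matrix and the hyperplane both come from the updates. We use no result from these or the other references.

Section 2 describes the algorithm and proves the first observation. Section 3 proves the second and counts the steps. Section 4 gives two examples, one of which shows that the count $d_0+d_1$ does require the nondegeneracy condition.

## 2. The Algorithm

Let $f(x)=Ax-b$, and write $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ for range and null space. All arithmetic is exact. The hypotheses and the algorithm are those of [3]. The starting vector $x_0\in\mathbb R^n$ is arbitrary, and the $n\times m$ starting matrix $H_0$ is restricted as follows.

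**Assumptions**

1. $\mathcal R(H_0)=\mathcal R(A^T)$.
2. $\mathcal N(H_0)=\mathcal N(A^T)$.

**Algorithm** For $k=0,1,\dots$, compute $s_k=-H_kf(x_k)$. Stop if $s_k=0$. Otherwise set

$$x_{k+1}=x_k+s_k,\qquad y_k=As_k,\qquad H_{k+1}=H_k+(s_k-H_ky_k)v_k^T,$$

where $v_k$ is any vector such that

- i) $v_k^Ty_k=1$,
- ii) $v_k=H_k^Tu_k$ for a vector $u_k$, and
- iii) $u_k^Ts_k\ne0$.

Let $K$ be the number of steps, that is, the first index with $s_K=0$. For now we allow $K=\infty$.

Split $b=b^R+b^N$ with $b^R\in\mathcal R(A)$ and $b^N\in\mathcal N(A^T)$, and define the residual

$$g_k=Ax_k-b^R=f(x_k)+b^N.$$

Then $g_k\in\mathcal R(A)$ and $y_k=g_{k+1}-g_k$.

The computation in the next proof is essentially that of [3, Section 2]. We draw from it the additional conclusion (2.1).

**Lemma 2.1** Every $H_k$ produced by the algorithm satisfies Assumptions 1 and 2. Moreover, for $k<K$,

$$(2.1)\qquad H_{k+1}W=H_kW\quad\text{for every subspace } W\subseteq\mathbb R^m \text{ containing } g_{k+1}.$$

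**Proof** Let $k<K$, and suppose inductively that $H_k$ satisfies the assumptions. Then $H_kb^N=0$, so $s_k=-H_kg_k$ and

$$H_{k+1}=H_kT,\qquad\text{where } T=I-g_{k+1}v_k^T.$$

By i), ii) and iii),

$$\det T=1-v_k^T(y_k+g_k)=-u_k^TH_kg_k=u_k^Ts_k\neq0.$$

If $g_{k+1}\in W$, then $T$ maps $W$ into itself and, being nonsingular, onto itself. This proves (2.1).

Taking $W=\mathbb R^m$ shows that $H_{k+1}$ and $H_k$ have the same range. If $H_kz=0$, then $v_k^Tz=0$ by ii), and so $H_{k+1}z=0$. Since the ranks agree, so do the null spaces. $\square$

In particular, $H_k$ is one-to-one on $\mathcal R(A)=\mathcal N(A^T)^\perp$, and therefore

$$(2.2)\qquad s_k=0\iff g_k=0.$$

Thus the algorithm stops precisely when $Ax_k=b^R$, that is, at a least squares solution. Every step lies in $\mathcal R(A^T)$, so the orthogonal projection of $x_k$ on $\mathcal N(A)$ keeps its initial value $x_0^N$. If $K$ is finite, it follows that

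$$(2.3)\qquad x_K=x_0^N+A^+b,$$

where $A^+$ is the pseudo-inverse of $A$.

An admissible $v_k$ always exists. A nonzero $s_k\in\mathcal R(A^T)$ gives a nonzero $y_k\in\mathcal R(A)$, and hence $H_ky_k\neq0$. We may take $u_k$ orthogonal to neither $s_k$ nor $H_ky_k$, and scale it to satisfy i).

## 3. Finite Termination

Put $E_k=I-AH_k$. Multiplying the formulas for $s_k$ and $H_{k+1}$ by $A$, and using i), we obtain for $k<K$ the familiar relations

$$(3.1)\qquad g_{k+1}=E_kg_k,\qquad E_{k+1}=E_k(I-y_kv_k^T),\qquad E_{k+1}y_k=0.$$

As in [3], let $Z_k$ be the smallest subspace that contains $g_k$ and is invariant under $AH_k$, or equivalently under $E_k$:

$$Z_k=\operatorname{Sp}\{g_k,\,E_kg_k,\,E_k^2g_k,\dots\}\subseteq\mathcal R(A),\qquad d_k=\dim Z_k.$$

If $K$ is finite, then $Z_K=\{0\}$ by (2.2), and we set $Z_{K+1}=E_KZ_K=\{0\}$ and $d_{K+1}=0$.

The first equality below is Powell's lemma in the form of [3, Lemma 3.2].

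**Lemma 3.1** For $k<K$,

$$Z_{k+1}=E_kZ_k\qquad\text{and}\qquad Z_k=\operatorname{Sp}\{y_k\}+Z_{k+1}.$$

**Proof** By (2.1), a subspace containing $g_{k+1}$ is invariant under $AH_{k+1}$ if and only if it is invariant under $AH_k$. So $Z_{k+1}$ is the smallest $E_k$-invariant subspace containing $g_{k+1}=E_kg_k$, namely

$$Z_{k+1}=\operatorname{Sp}\{E_kg_k,\,E_k^2g_k,\dots\}=E_kZ_k.$$

Adjoining $g_k$ to this space gives $Z_k$, and so does adjoining $y_k=g_{k+1}-g_k$. $\square$

By the lemma and the rank–nullity theorem,

$$(3.2)\qquad \dim\bigl(Z_k\cap\mathcal N(E_k)\bigr)=d_k-d_{k+1}\in\{0,1\}.$$

When this dimension is 1, let $w_k$ span the intersection. Call step $k$ *degenerate* if $d_{k+1}=d_k-1$ and $v_k^Tw_k=0$. Writing $v_k^\perp$ for the hyperplane orthogonal to $v_k$, we see that

$$\delta_k=\dim\bigl(Z_k\cap v_k^\perp\cap\mathcal N(E_k)\bigr)$$

is 1 at a degenerate step and 0 at any other.

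**Theorem 3.1** Under Assumptions 1 and 2 and properties i)–iii), for every $k<K$,

$$(3.3)\qquad Z_{k+2}=E_k\,(Z_k\cap v_k^\perp)\qquad\text{and}\qquad d_{k+2}=d_k-1-\delta_k.$$

**Theorem 3.2** Under the same hypotheses, the algorithm stops at the least squares solution $x_0^N+A^+b$ after exactly

$$K=d_0+d_1-(\text{number of degenerate steps})$$

steps. In particular $K\le d_0+d_1\le2\operatorname{rank}(A)$, and $K=d_0+d_1$ if and only if no step is degenerate.

The two theorems of Gerber and Luk are the case $\delta_k=0$ of (3.3). If $d_{k+1}=d_k$, it gives $d_{k+2}=d_{k+1}-1$, which is [3, Theorem 3.1]. If $d_{k+1}=d_k-1$ and $v_k^Tw_k\ne0$, it gives $d_{k+2}=d_{k+1}$, which is [3, Theorem 3.2]. The case $\delta_k=1$ shows that $v_k^Tw_k\neq0$ is also necessary for the latter conclusion.

**Proof of Theorem 3.1** Since $y_k\in Z_k$ and $v_k^Ty_k=1$, the matrix $I-y_kv_k^T$ projects $Z_k$ onto $Z_k\cap v_k^\perp$, a space of dimension $d_k-1$. Hence

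$$Z_{k+2}=E_{k+1}Z_{k+1}=E_{k+1}Z_k=E_k(I-y_kv_k^T)Z_k=E_k(Z_k\cap v_k^\perp).$$

The second equality holds because $Z_k=\operatorname{Sp}\{y_k\}+Z_{k+1}$ and $E_{k+1}y_k=0$. The restriction of $E_k$ to $Z_k\cap v_k^\perp$ has nullity $\delta_k$, so its rank is $d_k-1-\delta_k$. $\square$

**Proof of Theorem 3.2** For any finite $j\le K$, summing the dimension formula in (3.3) over $k<j$ gives

$$j+\sum_{k<j}\delta_k=d_0+d_1-d_j-d_{j+1}.$$

Thus $j\le d_0+d_1$, so $K$ is finite and (2.3) applies. Taking $j=K$, where $d_K=d_{K+1}=0$, gives the count. Finally, $Z_0$ and $Z_1$ lie in $\mathcal R(A)$, so $d_0+d_1\le 2\operatorname{rank}(A)$. $\square$

## 4. Examples

These examples are exact calculations and play no part in the proof.

**Example 1** The sentence in [3] that announces exactly $d_0+d_1$ steps does not repeat the hypothesis $v_k^Tw_k\ne0$ of the theorem on which it rests. That hypothesis cannot be dropped, even for Broyden's "good" update $v_k=H_k^Ts_k/(s_k^TH_ky_k)$. Take

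$$A=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad x_0=0,\qquad H_0=I.$$

Here $E_0$ is a rotation through a right angle, so $d_0=d_1=2$. The good update gives the following run.

| $k$ | $g_k^T$ | $s_k^T$ | $y_k^T$ | $v_k^T$ |
|---|---|---|---|---|
| 0 | $(-1,0)$ | $(1,0)$ | $(1,1)$ | $(1,0)$ |
| 1 | $(0,1)$ | $(0,-1)$ | $(1,-1)$ | $(\tfrac12,-\tfrac12)$ |
| 2 | $(1,0)$ | $(-\tfrac12,\tfrac12)$ | $(-1,0)$ | $(-1,0)$ |

We may take $w_1=y_0$, and $v_1^Ty_0=0$, so step 1 is degenerate. Accordingly $g_3=0$ and $K=3$.

If we instead use the admissible vector $v_1=(0,-1)^T$, then $g_3=(-1,0)^T\ne0$ and $K=4$. Degeneracy can be avoided in this way for any $A$, $b$, $x_0$ and any $H_0$ satisfying the assumptions. Whenever $w_k$ exists, $AH_kw_k=w_k$ shows that $H_kw_k\ne0$, so we can choose $u_k$ orthogonal to none of $s_k$, $H_ky_k$ and $H_kw_k$. Hence $d_0+d_1$ is always the length of the longest admissible run.

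**Example 2** Let $A$ be arbitrary and $H_0=A^T$. Decompose $g_0$ along the eigenspaces of $AA^T$, and suppose that it has $p$ nonzero components, belonging to the distinct eigenvalues $\sigma_1^2,\dots,\sigma_p^2$. These components form a basis of $Z_0$, and $E_0$ multiplies them by the numbers $1-\sigma_i^2$. A run without degenerate steps therefore has length $2p-1$ if some $\sigma_i^2=1$, and $2p$ otherwise.

The $8\times5$ matrix of [3, Example 1] has nonzero singular values $\sqrt{1248}$, $20$ and $\sqrt{384}$. The possible lengths of such runs are thus 0, 2, 4 and 6, which are the four counts reported there.
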